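# Exact Rescue Craft Allocation under Nested Tides: Every Vessel Type Adds a Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mucke, Renneke, Seesemann and Engelhardt make the Rescue Craft Allocation Problem (RCAP) manageable by merging the sea into few zones and treating the tide states as nested. Their hardness proof, however, uses many zones and no tide. We ask how hard the problem is after both simplifications. First, we show that it is NP-hard for one zone and two vessel types. Next, we determine the optimal running time under the Exponential Time Hypothesis. For one zone, one incident type and $m$ stations, it is $2^{\Theta(\sqrt m)}$ with two vessel types and $2^{\Theta(m^{1-1/n}(\log m)^{1/n})}$ with any fixed number $n\ge3$ of types. Finally, we show that two zones require time $2^{\Theta(m)}$ in general, whereas tight subexponential bounds persist if all stations share one tide curve.

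**Keywords:** Search and Rescue, Tides, Facility Location, Exact Algorithms, Exponential Time Hypothesis

## 1. Introduction

A rescue vessel can leave its harbour only while the water is deep enough. A planner may therefore have to choose between a fast vessel that is often aground and a slow one that is nearly always afloat. Mucke et al. [1] model this choice as the Rescue Craft Allocation Problem (RCAP). Vessels of $n$ types are assigned to $m$ stations so as to minimize the expected response time to incidents in $z$ zones.

To solve the problem, they cluster the zones, in some experiments down to a single one. They also replace the observed tide states by a chain of states. We call such a tide *nested*. If all stations moreover see the same tide curve and differ only in depth, we call it *uniform*.

This work asks how much difficulty survives these simplifications. With one zone and a nested tide, the responding vessel is simply replaced by a better one from time to time as the water rises. This looks like a shortest path problem. The only obstacle is that each station can appear on the path in $n$ places and may be used just once.

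Our contribution is to measure this obstacle exactly. The problem behaves like a geometric problem in dimension $n$. Table 1 lists the results. For each entry $\Phi$ we give an algorithm with running time $2^{O(\Phi)}$, up to a polynomial factor, and show that $2^{o(\Phi)}$ is impossible under the Exponential Time Hypothesis (ETH). In particular, the fractional power of the logarithm is necessary for three or more types and disappears for two.

| tide | zones $z$ | vessel types $n$ | optimal exponent $\Phi$ |
|---|---|---|---|
| nested or uniform | $1$ | $2$ | $\sqrt m$ |
| nested or uniform | $1$ | $\ge3$ | $m^{1-1/n}(\log m)^{1/n}$ |
| uniform | $\lceil m^\zeta\rceil$ | $\ge3$ | $m^{1-1/n}(z\log m)^{1/n}$ |
| nested | $2$ | $\ge2$ | $m$ |

*Table 1: Results for one incident type, fixed $n$ and fixed rational $\zeta\in[0,1)$.*

Section 2 reviews related work and Section 3 fixes the model. Section 4 proves the lower bounds and Section 5 gives the algorithms. We discuss the results in Section 6 and close with open questions in Section 7.

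## 2. Related Work

The NP-hardness proof in [1] encodes an exact cover instance in the zones and does not use the tide. It therefore says nothing about a bounded number of zones. We know of no earlier subexponential algorithm for the cases in Table 1. Nested availability also arises in reliable facility location, as the worst joint distribution with given failure probabilities [2].

With one zone, RCAP optimizes the area under a staircase. Choosing the corners of a staircase under a cardinality bound alone is planar hypervolume subset selection, which is polynomial (see [5]). Covering problems on a line become NP-hard when one must choose from prescribed pairs [3]. The closest result to our hardness for two types is due to Bergren et al. [4]. They show that covering one endpoint of each segment with the fewest unit intervals is NP-hard even if all segments have equal length.

Exponents of the form $1-1/d$ are well known for problems in $\mathbb R^d$ [6, 7, 8]. In our setting the dimension comes from the fleet. Table 2 gives an overview.

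| source | setting | result |
|---|---|---|
| Mucke et al. [1] | RCAP with many zones, no tide | NP-hard |
| Arkin et al. [3] | choice from pairs on a line | NP-hard |
| Bergren et al. [4] | pairs at a common offset | NP-hard |
| Bringmann et al. [5] | $k$ out of $m$ boxes in $\mathbb R^3$ | NP-hard, time $m^{O(\sqrt k)}$ |
| de Berg et al. [8] | intersection graphs in $\mathbb R^d$ | time $2^{\Theta(m^{1-1/d})}$ under ETH |

*Table 2: Closest earlier results.*

We borrow several ideas. Growing a separator from a smallest heavy region goes back to [6, 9]. Guessing a separator of the unknown optimal solution is used in [5, 10], and logarithmic separator costs in [8]. The circle packing argument is that of [11]. Passing values along chains of inequalities is a standard device in lower bounds, see [7].

## 3. Model

Throughout, $n\ge2$ is fixed and hidden constants may depend on it. Input numbers are rational and encoded in binary. Logarithms have base 2, and $O^*$ suppresses factors polynomial in the input length.

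### 3.1. Parameters

Vessel type $i$ has a speed $v_i>0$, a draught $\delta_i$ and an amount $a_i$. Station $j$ has distance $d_{jr}>0$ from zone $r$. Each of the $f$ incident types $k$ has a severity $w_k\ge0$ and frequencies $q_{kr}\ge0$. For a *pair* $e=(i,j)$ let
$$c_{kr}(e)=w_kq_{kr}\,d_{jr}/v_i .$$
We set $c_{kr}(e)=\infty$ if the vessel does not fit the station, lacks the equipment or cannot reach the zone.

A *nested tide* consists of a finite set $T$ of levels with probabilities $p_t>0$ and a threshold $\theta_e$ for every pair. The pair is operable at level $t$ if and only if $\theta_e\le t$. The tide is *uniform* if $\theta_{(i,j)}=\delta_i-h_j$, where $h_j$ is the depth of station $j$ relative to a fixed datum. We write $p(I)$ for the total probability of the levels in $I$.

### 3.2. Feasible Solutions

As in the integer program of [1], an *allocation* is a set $M$ of pairs with at most one pair per station and at most $a_i$ pairs of type $i$. It is feasible if its cost, defined next, is finite.

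### 3.3. Objective Function

Every incident is answered by the best operable vessel. With $\min\emptyset=\infty$, we minimize
$$\operatorname{cost}(M)=\sum_{k,r}\sum_{t\in T}p_t\min\{c_{kr}(e):e\in M,\ \theta_e\le t\}.$$

## 4. Complexity

All our lower bounds hold for *plain* instances. These have one incident type, no incompatibilities or range limits, amounts $a_i=m$, and distances that extend to a metric.

Call a CNF formula *sparse* if every clause has at most three literals, on distinct variables, and every variable occurs at most three times. Satisfiability of sparse formulas with $\nu$ variables is NP-hard and, under ETH, cannot be decided in time $2^{o(\nu)}$ [12, 13].

We encode clauses by the following *tree principle*. If each edge of a tree is given to at most one vertex, then some vertex receives nothing. Conversely, for any chosen root, giving each edge to its end farther from the root supplies all other vertices.

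### 4.1. An Intermediate Problem

Let $\eta_1,\dots,\eta_{n-1}$ be the unit vectors of $\mathbb Z^{n-1}$ and let $\eta_n=0$. We call the points of $\mathbb Z^{n-1}$ *lanes* and the positive integers *positions*.

**Definition 1.** An instance of the *Lane Covering Problem* (LCP) consists of $z$ zones, an integer budget $\Omega\ge0$, tokens and requests.

- A *token* has a site $\lambda\in\mathbb Z^{n-1}$, an interval $[x,y]$ of positions and a set of zones that it serves. It *reaches* the lanes $\lambda+\eta_1,\dots,\lambda+\eta_n$.
- A *request* has a lane, a window $[u,u']$ of positions and a positive integer price. It is *hard* if its price is $\Omega+1$, and *soft* otherwise. A request *at* $u$ has window $[u,u]$. Every soft request is at some $u$, and its lane has a hard request at $u-1$.

A *placement* puts every token in a lane that it reaches. A request is *met* for zone $r$ if its lane contains a token that serves $r$ and whose interval intersects the window. Its price is paid once for every zone for which it is not met. The question is whether some placement pays at most $\Omega$.

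**Lemma 2.** *Consider an LCP instance whose lanes lie in a cube of side $H\ge2$ and whose positions are at most $U$. In time polynomial in its size, $H$ and $U$, it reduces to the decision version of RCAP on a plain instance with a uniform tide, $z$ zones and one station per token.*

*Proof.* Translate all reached and requested lanes into $\{0,\dots,H-1\}^{n-1}$. On this cube the linear map $\iota(\gamma)=\sum_i\gamma_iH^{i-1}$ is injective. Let $\varepsilon=H^{-n}$, and let $\beta\ge2$ be an integer exceeding $z$ times the sum of all prices. Set
$$v_i=(1+\varepsilon)^{\iota(\eta_i)},\qquad \delta_i=1+U\iota(\eta_i).$$
A token with site $\lambda$ and interval $[x,y]$ becomes a station $j$ with
$$h_j=1-U\iota(\lambda)-x,\qquad d_{jr}=(1+\varepsilon)^{-\iota(\lambda)}(1+\varepsilon\beta^{-y_r}),$$
where $y_r=y$ if the token serves $r$, and $y_r=0$ otherwise. Any two distances differ by a factor of at most $(1+\varepsilon)^{H^{n-1}}<2$, so they extend to a metric. All severities and frequencies are 1.

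Filling an empty station never increases the cost. We may thus identify allocations with placements, where type $i$ puts the token in lane $\gamma=\lambda+\eta_i$. Its threshold is then $U\iota(\gamma)+x$, and its response time is $(1+\varepsilon)^{-\iota(\gamma)}(1+\varepsilon\beta^{-y_r})$.

A request with lane $\gamma$, window $[u,u']$ and price $\omega$ adds the weight $(1+\varepsilon)^{\iota(\gamma)}\omega\beta^{u-1}$ to the level $U\iota(\gamma)+u'$. The probabilities $p_t$ are proportional to these weights, and we omit the normalizing factor. Write the contribution of this request and of zone $r$ to the cost as $\omega\beta^{u-1}+\varepsilon D$. Then $D$ is the least value offered by an operable token:

- Tokens in lanes of larger index $\iota$ are not operable.
- Tokens in lanes of smaller index offer a value of at least $\omega\beta^{u-1}\ge\omega$.
- A token in lane $\gamma$ is operable if and only if $x\le u'$. It offers $\omega\beta^{u-1-y_r}$.

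Hence $0<D\le\omega/\beta$ if the request is met for $r$, and $D\ge\omega$ otherwise. For a soft request whose preceding hard request is met, we also have $D\le\omega$.

A placement that pays at most $\Omega$ meets all hard requests, so its values $D$ sum to less than $\Omega+1$. For any other placement they sum to at least $\Omega+1$. ∎

### 4.2. Two Vessel Types

We use the reduction to Grid Embedded SAT from [8]. In polynomial time, it turns a sparse formula with $\nu$ variables into an equisatisfiable sparse formula whose incidence graph is drawn with internally disjoint paths in an $O(\nu)\times O(\nu)$ grid. Crossings are removed with the constant-size gadget of [14].

**Theorem 3.** *RCAP is NP-hard on plain instances with a uniform tide, one zone and two vessel types. Under ETH, these instances cannot be solved in time $O^*(2^{o(\sqrt m)})$.*

*Proof.* Take such a drawing. Repeatedly delete variables that occur with only one sign, together with their clauses. After renaming literals, every variable has one negative occurrence and one or two positive ones.

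Rotate the grid so that its vertices are the points $(u,\gamma)$ with $u+\gamma$ even, with edges from $(u,\gamma)$ up to $(u\pm1,\gamma+1)$. Refine it by a constant factor and reroute near each variable so that positive occurrences leave upwards and the negative one leaves downwards. This is possible because the positive paths are consecutive in the cyclic order of the at most three paths, and there are only finitely many local configurations. Translate the drawing so that $u\ge1$.

We build an LCP instance with one zone, served by all tokens, and with $\Omega=0$. Every vertex $(u,\gamma)$ of the drawing gives a hard request at $u$ in lane $\gamma$.

The paths of a clause, without the variable ends of its positive occurrences, form a tree. These trees partition the vertices of the drawing. A tree edge from $(u,\gamma)$ to $(u',\gamma+1)$ gives a token with site $\gamma$ and the interval spanned by $u$ and $u'$. By parity, this token meets exactly the request at one end of the edge, and either end can be chosen.

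A variable at $(u,\gamma)$ gives a token with site $\gamma$. Its interval is spanned by $u$ and the positions of the first vertices on its positive paths. In lane $\gamma$, read as *false*, it meets only the request $(u,\gamma)$, which lies in the tree of its negative occurrence. In lane $\gamma+1$, read as *true*, it meets exactly the first request on each positive path.

By the tree principle, all requests can be met if and only if the variable tokens can be placed so that they meet a request in every tree. This means that the formula is satisfiable. There are $O(\nu^2)$ tokens, so Lemma 2 gives both claims. ∎

### 4.3. Three or More Vessel Types

For $n\ge3$ the lanes form a grid of dimension at least two, so trees can pass around obstacles. We use this room for registers that store many bits in a constant number of lanes.

**Lemma 4.** *Let $n\ge3$ and let $z,g,L$ be positive integers with $2^g\le L$. A sparse formula with $\nu\le zg(L^{n-1}-7)$ variables can be transformed, in time polynomial in $z$ and $L$, into an equivalent LCP instance with $z$ zones and $O(zgL^n)$ tokens. Its parameters $H$ and $U$ are polynomial in $z$ and $L$.*

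*Proof.* Let $K=2^g$ and $R=9g$.

*Registers and rounds.* Greedily colour the variables with seven colours so that variables of a common clause have different colours. Split every colour class into *cells* of $zg$ variables, adding unused variables if necessary. There are at most $L^{n-1}$ cells. Split every cell into $z$ *registers* of $g$ variables, one for each zone. The assignments of a register are its *values* $k\in\{0,\dots,K-1\}$.

A clause shares a register with fewer than $R$ other clauses. We can therefore give every clause a *round* $q\in\{1,\dots,R\}$ such that every register has at most one clause per round. A value is *good* in round $q$ if the register has a clause in this round and the value satisfies it.

*Lanes and positions.* Give every cell its own $\mu\in\{0,\dots,L-1\}^{n-1}$ and the four lanes
$$A_\ell=6\mu+(2,\dots,2)+\ell\eta_1,\qquad \ell=0,1,2,3.$$
A *corridor* is a lane in $\{0,\dots,6L\}^{n-1}$ with a coordinate divisible by 6. Since $n-1\ge2$, the corridors induce a connected subgraph of the grid of diameter $O(L)$. Every $A_3$ is adjacent to the corridor $A_3+\eta_1$.

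Let $P=2K+3\nu$. Round $q$ owns the positions $qP,\dots,(q+1)P-1$. Put $u_{q,k}=qP+2k$. Every clause $c$ gets its own position $u_c$ among the last $3\nu$ positions of its round.

*Cell gadget.* For every round $q$, a cell has the following requests:

- in $A_0$, a hard request with window $[u_{q,0},u_{q,K-1}]$;
- in $A_0$, if $q<R$, hard requests with windows $[u_{q,k+1},u_{q+1,k}]$ for $0\le k\le K-2$;
- in each of $A_1$ and $A_2$, a hard request at every $u_{q,k}$;
- in $A_1$, a soft request at every $u_{q,k}+1$, of price $2K+k$ if $q=1$, of price $2K-k$ if $q=R$, and of price $2K$ otherwise.

For every round $q$, a register has the following tokens, which serve only its zone:

- for every $k$, a *selector* with site $A_0$ and interval $[u_{q,k},u_{q,k}+1]$;
- for every $k$, a *relay* with site $A_1$ and interval $[u_{q,k},u_{q,k}]$, and a second copy of it if $k$ is good;
- one *output* with site $A_2$, whose interval is the whole round.

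*Clause gadget.* For a clause $c$, choose a tree in the grid that consists of the lanes $A_3$ of its cells and $O(L)$ corridors. Put a hard request at $u_c$ in every lane of the tree. Add the following tokens with interval $[u_c,u_c]$:

- for every tree edge $\{\gamma,\gamma+\eta_i\}$, an *edge token* with site $\gamma$ that serves all zones;
- for every register of $c$, a *filler* whose site is the lane $A_3$ of its cell and which serves all zones except that of the register.

The budget is $2KR$ times the number of registers. There are $O(zL^{n-1}RK+\nu L)=O(zgL^n)$ tokens.

*From a placement to an assignment.* Suppose a placement keeps the budget. Then it meets all hard requests. By the choice of coordinates, the tokens of a register reach no corridor and no lane of another cell. Among all tokens, only selectors reach $A_0$. The requests in $A_1$ can be met only by selectors and relays, and those in $A_2$ only by relays and outputs.

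Fix a register. Call $k$ *selected* in round $q$ if its selector lies in $A_0$. The soft request at $u_{q,k}+1$ is then paid for the zone of the register. By the first kind of window, every round has a selected value $k_q$. The register thus pays at least $2KR+k_1-k_R$.

Every price exceeds $K$, so any further selected value raises the payment above $2KR$. If there is no further one, the second kind of window forces $k_1\ge k_2\ge\dots\ge k_R$. Hence every register pays at least $2KR$, with equality only if it selects one and the same value in all rounds. The budget forces equality, and the selected values define an assignment.

Now let $c$ be a clause of round $q$. Some lane of its tree contains none of its edge tokens. The only other tokens whose intervals contain $u_c$ are the fillers of $c$ and the outputs of round $q$. A corridor is reached by no output and by at most one of these fillers, and a filler misses a zone. So the lane in question is the lane $A_3$ of a register of $c$. For the zone of this register, the request can be met only by its output.

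This output is therefore not in $A_2$. Let $k$ be the selected value of the register. Its selector is not in $A_1$. The hard requests at $u_{q,k}$ in $A_1$ and $A_2$ thus need one relay each. So $k$ is good, and $c$ is satisfied.

*From an assignment to a placement.* Given a satisfying assignment, put the selectors of the assigned values in $A_0$ and all other selectors in $A_1$. Put one relay of each assigned value in $A_1$ and all other relays in $A_2$. Leave the fillers at their sites.

For every clause, choose a register that satisfies it and put its output of that round in $A_3$. Place the edge tokens by the tree principle with this lane as root. Put all remaining outputs in $A_2$. Whenever an output lies in $A_3$, the assigned value is good, so its second relay meets the request in $A_2$. All hard requests are met, and every register pays exactly $2KR$. ∎

**Theorem 5.** *Fix $n\ge3$ and a rational $\zeta\in[0,1)$. Under ETH, plain instances with a uniform tide and $z=\lceil m^\zeta\rceil$ zones cannot be solved in time $O^*(2^{o(\Phi(m))})$, where $\Phi(m)=m^{1-1/n}(z\log m)^{1/n}$.*

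*Proof.* For a small constant $\kappa>0$ put
$$g=\Big\lfloor\frac{1-\zeta}{2n}\log m\Big\rfloor,\qquad L=\Big\lfloor\kappa\Big(\frac{m}{zg}\Big)^{1/n}\Big\rfloor .$$
For all large $m$ we have $2^g\le L$ and $zg(L^{n-1}-7)=\Theta(\Phi(m))$, and Lemma 4 produces at most $m$ tokens.

Given a sparse formula with $\nu$ variables, take the least such $m$ with $zg(L^{n-1}-7)\ge\nu$. Then $\Phi(m)=O(\nu)$. Pad the instance to $m$ tokens with tokens that serve no zone, and apply Lemma 2. An algorithm as in the statement would decide the formula in time $2^{o(\nu)}$. ∎

### 4.4. Two Zones

**Theorem 6.** *Under ETH, plain instances with a nested tide, two zones and two vessel types cannot be solved in time $O^*(2^{o(m)})$.*

*Proof.* Take a sparse formula in which every variable occurs with both signs. We place points on two lines. Line 1 gets a point for every positive occurrence and line 2 a point for every negative one. Every clause gets one further point on each line. Number the points on each line $1,2,\dots$ so that the occurrences of a variable are consecutive. Let $U$ be the largest number used.

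Each station will have an interval $[x_i,y_i]$ on line $i$, for $i=1,2$. A variable gives a station whose intervals consist of its occurrences. For a clause, take a spanning tree on its points in which every edge joins the two lines. Each edge gives a station whose intervals are its two ends. By the tree principle, the formula is satisfiable if and only if all points can be covered by choosing one interval per station. There are $O(\nu)$ stations.

Let $v_1=1$, $v_2=2$ and $\beta=2U+1$. A station has thresholds $(x_1,U+x_2)$ for the two types and distance $10+\beta^{-y_r}$ to zone $r$. Point $u$ becomes the level $u$ if it is on line 1 and the level $U+u$ if it is on line 2, in both cases with weight $\beta^{u-1}$. The two zones have frequencies $1/2$ and $1$.

Add a station with thresholds $(-1,0)$ and distances $(22,20)$, and one with thresholds $(U+\frac12,U+1)$ and distances $(10,11)$. Type 2 is best for both. All distances can be realized in the plane with the zones 10 apart.

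For a point $u$ on line $i$, let $y$ be the largest $y_i$ among the original stations that receive type $i$ and have $x_i\le u$. Put $y=0$ if there is none. At the level of $u$, the response times of the two zones are $(10+\beta^{-y},10)$ if $i=1$ and $(5,5+\beta^{-y}/2)$ if $i=2$.

Up to a positive factor and an additive constant, the cost is therefore the sum of $\beta^{u-1-y}$ over all points. A covered point contributes at most $1/\beta$, and an uncovered point at least 1. The sum is less than 1 if and only if all points are covered. ∎

## 5. Exact Algorithms for RCAP

The algorithms allow arbitrary amounts, incompatibilities and range limits. Let $N=nm$ be the number of pairs.

### 5.1. Sweeping the Pairs

**Definition 7.** A *sweep of width* $b\ge1$ gives the pairs distinct coordinates of the form $\xi_{(i,j)}=\tau_i+\alpha_j$ and lists them as $e_1,\dots,e_N$ in increasing order. It has at most $2^b$ states and an initial state $\sigma_0$. From $\sigma_{\ell-1}$ and from whether $e_\ell\in M$, it computes in polynomial time the state $\sigma_\ell$ and a charge. For every allocation $M$, the charges sum to $\operatorname{cost}(M)$.

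**Lemma 8.** *An instance has a sweep of width $fz\log(N+1)$ if (a) its tide is uniform, or (b) its tide is nested and $f=z=1$.*

*Proof.* Ties are broken by a sufficiently small perturbation of the $\tau_i$ and $\alpha_j$, which is applied to the coordinates only. We use the convention $0\cdot\infty=0$.

(a) Take $\xi_{(i,j)}=\delta_i-h_j$. For every $(k,r)$, the state stores the least value of $c_{kr}$ among the pairs of $M$ seen so far. The charge of $e_\ell$ is the sum of the entries of $\sigma_\ell$ times $p([\theta_{e_\ell},\theta_{e_{\ell+1}}))$, where $\theta_{e_{N+1}}=\infty$. If $\min T<\theta_{e_1}$, the first charge is $\infty$ instead.

(b) Omit the indices $k$ and $r$, and take $\xi_{(i,j)}=\log d_j-\log v_i$. The state is the least threshold among the pairs of $M$ with finite cost seen so far, initially $\infty$. The charge of $e_\ell$ is $c(e_\ell)\,p([\sigma_\ell,\sigma_{\ell-1}))$, as these are the levels at which $e_\ell$ responds. If $\sigma_N>\min T$, the last charge is $\infty$ instead. All computations with coordinates can be carried out multiplicatively on rational numbers. ∎

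### 5.2. Separating the Pairs

The next lemma explains the dimension. It holds for arbitrary offsets $\tau_i$.

**Lemma 9.** *Let $X$ be a set of pairs in a sweep, and let $L$ be a positive integer with $(4L+1)^{n-1}\le|X|/2$. In polynomial time one can partition $X$ into $X_1$ and $X_2$ such that*

1. *$2^{-n-1}|X|\le|X_1|\le|X|/2$;*
2. *at most $|X|/(2L)$ stations have pairs in both parts;*
3. *for at most $2(4L+1)^{n-1}$ indices $\ell$, one of $e_\ell,e_{\ell+1}$ lies in $X_1$ and the other in $X_2$.*

*Proof.* Identify pairs with their coordinates, and put
$$F_k=\Big\{\sum_{i<n}\gamma_i(\tau_i-\tau_n):\gamma\in\{-k,\dots,k\}^{n-1}\Big\}.$$
Then $|F_k|\le(2k+1)^{n-1}$ and $F_k+F_1=F_{k+1}$. Two pairs of the same station differ by an element of $F_1$. Moreover, $F_{2L}$ is covered by $2^{n-1}$ translates of $F_L$.

Let $I$ be a shortest closed interval such that $I+F_L$ contains at least $2^{-n-1}|X|$ points of $X$. Its ends can be taken in $X-F_L$, so it can be found in polynomial time.

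We claim that $I+F_{2L}$ contains at most $|X|/2$ points of $X$. If $I$ is a single point, this follows from the assumption on $L$. Otherwise, cut $I$ in half. Then $I+F_{2L}$ is covered by $2^n$ sets $I'+F_L$ with $I'$ shorter than $I$. Each contains fewer than $2^{-n-1}|X|$ points, which proves the claim.

Consequently, for some $k\in\{L,\dots,2L-1\}$, the shell $(I+F_{k+1})\setminus(I+F_k)$ contains at most $|X|/(2L)$ points of $X$. Let $X_1=X\cap(I+F_k)$. Property 1 follows from the choice of $I$ and the claim. A station with pairs in both parts has a pair of $X$ in the shell, which gives Property 2. Property 3 holds because $I+F_k$ is a union of at most $(4L+1)^{n-1}$ intervals. ∎

**Theorem 10.** *If the tide is uniform, or if it is nested and $f=z=1$, then RCAP can be solved in polynomial space and time*
$$O^*\Big(2^{O\left(m^{1-1/n}(fz\log m)^{1/n}\right)}\Big).$$

*Proof.* Take the sweep from Lemma 8 and let $b$ be its width. Introduce a variable $\chi_j\in\{0,\dots,n\}$ for the type at station $j$, where 0 means empty, and treat $\sigma_1,\dots,\sigma_N$ as variables too. The pair $e_\ell=(i,j)$ contributes a term in $\sigma_{\ell-1}$, $\sigma_\ell$ and $\chi_j$. This term is the charge if $\sigma_\ell$ is the correct successor state, and $\infty$ otherwise. The pair uses one vessel of type $i$ if $\chi_j=i$.

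A recursive call receives a set $X$ of pairs and values for all variables shared by terms inside and outside $X$. For each of the at most $(m+1)^n$ vectors of vessel usage, it returns the least sum of the terms in $X$, with a minimizer.

If $|X|\le(2\cdot9^{n-1})^nb$, we try all values of the free variables $\chi_j$. The states are then determined, because the state before every maximal run of consecutive pairs in $X$ is given.

Otherwise, let $L=\lceil(|X|/b)^{1/n}\rceil$. Then $(4L+1)^{n-1}\le9^{n-1}|X|^{1-1/n}\le|X|/2$, so Lemma 9 applies. We try all $2^{O(|X|/L+bL^{n-1})}$ values of the free variables shared by $X_1$ and $X_2$. For each of them we recurse on both parts and combine the two tables.

In both cases the number of trials is $2^{O(b^{1/n}|X|^{1-1/n})}$. Along a branch of the recursion, $|X|$ decreases geometrically, so the exponents sum to $O(b^{1/n}N^{1-1/n})$. At the root we take the best entry that respects the amounts $a_i$. ∎

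### 5.3. Removing the Logarithm for Two Vessel Types

For two types we look for a separator that has a short description. We need a weighted form of the argument in [11].

**Lemma 11.** *Let a simple plane triangulation have nonnegative vertex weights of total $W$ and nonnegative vertex costs $\psi_v$. Then it has a path of cost at most $2(\sum_v\psi_v^2)^{1/2}$ whose deletion leaves components of weight at most $3W/4$.*

*Proof.* If a vertex has weight at least $W/4$, take it alone. Otherwise, by Koebe's theorem, represent the vertices by caps on the unit sphere that have disjoint interiors and touch exactly if they are adjacent. Every uncovered region is bounded by three mutually touching caps.

Put each weight at an interior point of its cap. By the centerpoint theorem, there is a point such that every closed half-space containing it has weight at least $W/4$. This point lies in the open ball, since no single vertex is that heavy. A projective map of the ball moves it to the centre and takes caps to caps. Afterwards every open hemisphere has weight at most $3W/4$.

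A random great circle meets a cap of area $A$ with probability at most $\sqrt{A/\pi}$. The areas sum to at most $4\pi$. By the Cauchy–Schwarz inequality, some great circle in general position meets caps of total cost at most $2(\sum_v\psi_v^2)^{1/2}$. It meets each of them in a single arc, and successive caps touch, so they form a path. Every remaining component lies in an open hemisphere. ∎

**Theorem 12.** *For a nested tide, $n=2$ and $f=z=1$, RCAP can be solved in time $O^*(2^{O(\sqrt m)})$.*

*Proof.* Use the order from Lemma 8(b). A pair can be dropped from an allocation if its cost is infinite or if an earlier pair of the allocation has a threshold at most as large. So we may assume that the thresholds strictly decrease along the allocation.

Add sentinels $e_0$ and $e_{N+1}$, with $\theta_{e_0}=\infty$. For $e$ before $e'\ne e_{N+1}$, let $\phi(e,e')=c(e')\,p([\theta_{e'},\theta_e))$ if $\theta_{e'}<\theta_e$ and $c(e')<\infty$. Let $\phi(e,e_{N+1})=0$ if $\theta_e\le\min T$. All other values of $\phi$ are $\infty$.

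Call the two pairs of a station *twins*. We must select a subsequence that contains both sentinels and no twins and respects the amounts. Its cost is the sum of $\phi$ over successive members.

*Subproblems.* A subproblem consists of a set $X$ of undecided pairs, some of which are marked as forbidden. Every maximal run of consecutive pairs in $X$ lies immediately between two selected pairs or sentinels. Selecting a pair removes it from $X$ and forbids its twin. As before, we compute an optimum for every usage vector.

Let $G$ be the graph on $X$ with *path edges* between consecutive pairs and *twin edges* between twins neither of which is forbidden. Its components are independent subproblems whose tables can be combined in polynomial time. We may thus assume that $G$ is connected and $|X|\ge4$.

The graph $G$ is planar. To see this, draw the pair with coordinate $\xi$ at radius $2^\xi$ and angle $2\pi\xi/(\tau_1-\tau_2)$. Path edges then follow a spiral, and twin edges are radial segments between successive turns. Extend $G$ to a simple plane triangulation $G^+$ on $X$.

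*A separator with a short description.* Fix an optimal selection $Y\subseteq X$ for a given usage vector. Its *blocks* are the singletons in $Y$ and the maximal runs in $X\setminus Y$. For a block $B$, let $\operatorname{vol}(B)$ be the sum of its degrees in $G^+$.

Contract the path edges inside the blocks, keeping loops and parallel edges, and subdivide barycentrically twice. The result is a simple triangulation $G'$ with $O(|X|)$ vertices. Every vertex of $G'$ is a block or lies inside an uncontracted edge or a face of $G^+$. Call this block, edge or face its *carrier*. Adjacent vertices have equal or incident carriers, and no two blocks are adjacent.

Give a block $B$ weight $|B|$ and cost $1+\log\operatorname{vol}(B)$. Give all other vertices weight 0 and cost 1. The volumes sum to at most $6|X|$, so the squared costs sum to $O(|X|)$. Lemma 11 yields a separating path $Q$ of cost $O(\sqrt{|X|})$.

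The carriers along $Q$ can be encoded in $O(\sqrt{|X|})$ bits, and decoded from $G^+$ alone:

- The first carrier takes $O(\log|X|)$ bits.
- A step from an edge or face to the same or an incident edge or face takes $O(1)$ bits.
- A step into a block $B$ names an incident vertex in $B$, the offsets of the two ends of $B$ from it, and whether $B$ is selected. This takes $O(1+\log\operatorname{vol}(B))$ bits, and so does the step out of $B$.

*Branching.* With one more bit per carrier, we can make the following decisions in agreement with $Y$:

- If the carrier is a selected block, select it.
- If it is an unselected block, remove it from $X$ and select the pairs immediately before and after it.
- If it is a path edge, select an end that lies in $Y$. Such an end exists because the edge was not contracted.
- If it is a twin edge, forbid an end that does not lie in $Y$.

The result is again a subproblem. None of its vertices or edges is mapped onto a vertex of $Q$. Each of its components therefore maps into a component of $G'-Q$ and has at most $3|X|/4$ vertices.

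The algorithm tries all $2^{O(\sqrt{|X|})}$ descriptions. It discards those whose decisions conflict with each other or with earlier ones, and those that leave a larger component. For the others it adds the terms of $\phi$ that have become fixed and recurses on the components. Every branch yields valid selections only, and one branch agrees with $Y$. The number of calls satisfies $C(x)\le2^{O(\sqrt x)}\,x\,C(3x/4)$, which gives $C(N)=2^{O(\sqrt N)}$. ∎

**Corollary 13.** *All bounds in Table 1 hold.*

*Proof.* The first row follows from Theorems 3 and 12. The second and third rows follow from Theorems 5 and 10, with $\zeta=0$ for the second. The last row follows from Theorem 6, duplicating a type if $n>2$, and from enumerating all $(n+1)^m$ assignments. ∎

## 6. Discussion

Our results separate the two tide simplifications of [1]. Their model *better-tidal* is a nested tide and is NP-hard for one zone and two types. In their model *many-zones*, the threshold depends on the station only. The pairs of a station can then be made consecutive in the sweep of Lemma 8(a). A dynamic program over stations, states and usage vectors solves this case in polynomial time for fixed $n$, $f$ and $z$. With few zones, it is thus the dependence of availability on draught that makes the problem hard.

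Strong correlation of the water levels does not by itself permit subexponential time. In Theorem 6, every station has a smaller threshold for type 1 than for type 2. For any draughts $\delta_1<\delta_2$, these thresholds arise from water depths $h_j+\rho_jt$ with suitable $h_j$ and $\rho_j>0$. Such depths are perfectly correlated. What Theorem 10 uses for several zones is that the tidal ranges $\rho_j$ are equal.

Two limitations should be noted. First, the results are asymptotic, and we claim no practical gain for the 11 types and 55 stations studied in [1]. Second, our reductions use probabilities of polynomial bit length but very different magnitudes. They concern exact optimization and do not establish strong NP-hardness.

## 7. Conclusion

A single tide curve makes RCAP hard, even with one zone and without any restriction on fleet, equipment or range. At the same time, the options of all stations are translates of one set of $n$ offsets, which yields separators like those of an $n$-dimensional grid. Under ETH, this determines the optimal running time for one zone and one incident type, for every fixed $n\ge2$, up to a constant factor in the exponent.

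### 7.1. Further Research

First, for a uniform tide, two vessel types and a fixed number $z\ge2$ of zones, our bounds leave the exponent between $\sqrt m$ and $\sqrt{m\log m}$. The proof of Theorem 12 does not extend, because a selected pair no longer determines the state of every zone.

Second, it would be interesting to know whether the lower bounds survive when all numbers are encoded in unary, as is natural for probabilities taken from a tide record.

## References

[1] T. Mucke, A. Renneke, F. Seesemann, F. Engelhardt, Rescue craft allocation in tidal waters of the North and Baltic Sea, arXiv:2403.14556 (2024).

[2] M. Lu, L. Ran, Z.-J. M. Shen, Reliable facility location design under uncertain correlated disruptions, Manufacturing & Service Operations Management 17 (2015).

[3] E. M. Arkin, A. Banik, P. Carmi, G. Citovsky, M. J. Katz, J. S. B. Mitchell, M. Simakov, Choice is hard, ISAAC (2015).

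[4] D. Bergren, E. Eiben, R. Ganian, I. Kanj, On covering segments with unit intervals, STACS (2020).

[5] K. Bringmann, S. Cabello, M. T. M. Emmerich, Maximum volume subset selection for anchored boxes, SoCG (2017), arXiv:1803.00849.

[6] W. D. Smith, N. C. Wormald, Geometric separator theorems and applications, FOCS (1998).

[7] D. Marx, A. Sidiropoulos, The limited blessing of low dimensionality: when $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems, SoCG (2014).

[8] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, D. Marx, T. C. van der Zanden, A framework for ETH-tight algorithms and lower bounds in geometric intersection graphs, STOC (2018), arXiv:1803.10633.

[9] S. Har-Peled, A simple proof of the existence of a planar separator, arXiv:1105.0103 (2011).

[10] D. Marx, M. Pilipczuk, Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams, ESA (2015).

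[11] G. L. Miller, S.-H. Teng, W. Thurston, S. A. Vavasis, Separators for sphere-packings and nearest neighbor graphs, Journal of the ACM 44 (1997).

[12] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63 (2001).

[13] C. A. Tovey, A simplified NP-complete satisfiability problem, Discrete Applied Mathematics 8 (1984).

[14] D. Lichtenstein, Planar formulae and their uses, SIAM Journal on Computing 11 (1982).
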